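# When Does the Optimum Parabola Majorize? A Sharp Beam-Hardening Criterion for Shifted-Poisson and Exact Poisson–Gaussian CT Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SPULTRA method for low-dose CT replaces a beam-hardened shifted-Poisson (SP) likelihood by parabolas of "optimum curvature". That curvature was derived for monoenergetic beams. We determine exactly when it still gives a majorizer. For a physical spectrum, majorization holds for all data and all pre-filtrations if and only if the water-correction curve $g$ satisfies $g''+g'''\ge0$. The same criterion governs the exact Poisson–Gaussian likelihood, so the algorithm does not need the SP approximation. The criterion holds whenever the attenuation coefficient varies over the spectrum by a factor of at most two, and the whole image sequence then converges. For every larger factor, the algorithm can cycle. For arbitrary spectra, we show that failure requires a ray that is fitted worse than by the empty image, and we give an explicit safeguard that restores convergence. Among smooth symmetric laws of electronic noise, only the Gaussian makes the optimum parabola always majorize.

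**Index Terms.** Low-dose CT, beam hardening, shifted-Poisson model, Poisson–Gaussian likelihood, paraboloidal surrogates, nonconvex optimization.

## I. Introduction

Pre-log CT reconstruction fits a statistical model directly to the detector readings. The resulting cost is nonconvex in the image. A standard way to decrease it is to replace the term of each ray by a tangent parabola lying above it. Flatter parabolas give longer steps, so one wants the smallest curvature that works. This section recalls what is known about that curvature and describes our results.

### A. Background

Erdoğan and Fessler [2] found the smallest curvature for monoenergetic Poisson data with a known background. Their parabola is tangent at the current line integral and meets the cost again at zero. See de Leeuw and Lange [3] for the general theory of such majorizers. For polyenergetic beams, Elbakri and Fessler [4] and Long and Fessler [5] first use a convexity inequality to separate the energies, and then bound each energy by a parabola. This gives descent, but generally with more than the smallest curvature.

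In SPULTRA, Ye, Ravishankar, Long and Fessler [1] apply the formula of [2] directly to an SP likelihood with a quadratic beam-hardening law. Their convergence proof needs majorization on the whole half-line, and cites [2] for it. However, [2] covers only a linear law. For a strictly concave quadratic law the cost eventually grows faster than any parabola, so some restriction is necessary. We therefore ask: *for which beam-hardening laws, and which noise models, is this step correct?*

The SP model is itself an approximation to Poisson counts plus Gaussian electronic noise [6]. The exact Poisson–Gaussian (PG) likelihood is commonly replaced by a Gaussian or SP likelihood for tractability [7], [8]. Chouzenoux et al. [9] proved that its negative logarithm is convex, with Lipschitz gradient, in the mean count. Those properties do not identify its best parabola in the line integral. Recent work of Adly et al. [10] gives a general convergence theory and many majorizers for Poisson data whose mean is affine in the image. We know of no earlier proof that the optimum curvature is valid under beam hardening or for the PG likelihood.

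### B. Contributions

Theorem 1 gives a necessary and sufficient condition on the hardening law. The condition is the same for the SP and PG models and does not depend on the noise level. It contains the result of [2], and it justifies the surrogate of [1] up to the turning point of the quadratic law. Theorem 2 treats arbitrary spectra.

Theorems 3 and 4 show that a factor of two in attenuation is the exact threshold for guaranteed convergence of the unmodified algorithm. Theorem 3 also strengthens the subsequential convergence in [1] to convergence of the whole image sequence, by the standard Łojasiewicz method [14], [15]. Theorem 5 shows that Gaussian noise is essential.

### C. Organization

Section II sets up the models, and Section III gives the algorithm and its majorization properties. Section IV treats convergence, Section V treats sharpness, and Section VI concludes. Complete proofs follow in the supplement.

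## II. Problem Formulation

Consider one ray with line integral $l\in J=[0,L)$, where $L\le\infty$. Its mean photon count is
$$\lambda=I_0T(l),\qquad T=e^{-f}.$$
We call $f\in C^3(J)$ a *hardening law* if $f(0)=0$, $f'>0$ and $f''\le0$. Its inverse $g=f^{-1}$ is the usual linearization, or water-correction, curve.

A *spectrum* is a probability measure $S$ on attenuation coefficients, with compact support in $(0,\infty)$. It defines a hardening law on $[0,\infty)$ through
$$T(l)=\int e^{-\mu l}\,dS(\mu).$$
Every such law has $T'''<0$.

We consider negative log-likelihoods of the form
$$\Lambda(\lambda)=\lambda-\sum_jY_j\log(1+\lambda/r_j),\qquad Y_j\ge0,\quad r_j>0,\quad\sum_jY_j/r_j<\infty,\tag{1}$$
and call them *SP sums*. Up to a constant, the SP model for a reading $y$ with noise variance $\sigma^2$ has one term, with $Y=[y+\sigma^2]_+$ and $r=\sigma^2$.

The PG model is also an SP sum. Its density is
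$$p(y\mid\lambda)=\frac{e^{-y^2/2\sigma^2}}{\sqrt{2\pi\sigma^2}}\,e^{-\lambda}E(\lambda e^{y/\sigma^2}),\qquad E(z)=\sum_{k\ge0}e^{-k^2/2\sigma^2}\frac{z^k}{k!}.$$
It is classical that, for $0<q<1$, the deformed exponential $\sum_kq^{k(k-1)/2}z^k/k!$ is entire of order zero and has only negative real zeros ([11], [12]; see also [13, Sec. 1]). The function $E$ is a rescaling of it. Hadamard's theorem gives $E(z)=\prod_j(1+z/\xi_j)$, with $\xi_j>0$ and $\sum_j1/\xi_j<\infty$. Hence, for every real $y$, the PG model satisfies (1) up to a constant, with
$$Y_j=1,\qquad r_j=\xi_je^{-y/\sigma^2}.\tag{2}$$

We write
$$\phi(s)=\Lambda(I_0e^{-s})\quad(s\in\mathbb R),\qquad h=\phi\circ f.$$
With one cost $h_i$ per ray and system matrix $\mathbf A$, the reconstruction problem is to minimize
$$G(\mathbf x,\mathbf Z,\Gamma)=\sum_ih_i([\mathbf{Ax}]_i)+\beta\sum_j\tau_j\big(\|\boldsymbol\Omega_{\Gamma_j}\mathbf P_j\mathbf x-\mathbf z_j\|_2^2+\gamma^2\|\mathbf z_j\|_0\big)\tag{P0}$$
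for $\mathbf x\in\mathcal X$, with $G=+\infty$ outside $\mathcal X$. The second sum is the union-of-transforms regularizer of [1]. Here $\mathbf P_j$ extracts a patch, $\Gamma_j\in\{1,\dots,K\}$ selects a learned transform, and $\mathbf z_j$ is a sparse code.

We assume that $\beta,\gamma,\tau_j>0$, that the transforms are invertible, and that the patches cover the image. The set $\mathcal X$ is a compact convex polytope on which each $[\mathbf{Ax}]_i$ lies in the domain of $h_i$. For $\mathbf A\ge0$ and $L=\infty$, the box used in [1] qualifies.

## III. Algorithm

### A. Surrogate Function Design

The tangent parabola at $t$ with curvature $c$ is
$$q(l;t,c)=h(t)+h'(t)(l-t)+\tfrac c2(l-t)^2.$$
For an *anchor* $a\in[0,t]$, define
$$Q_a(t)=2\,\frac{h(a)-h(t)+h'(t)(t-a)}{(t-a)^2},\qquad c_a(t)=[Q_a(t)]_+,\tag{3}$$
with $Q_a(a)=h''(a)$. The curvature in [1], [2] is $c_0(t)$. A positive anchor represents a known lower bound on $l$, or equivalently a filter of thickness $a$ made of the same material.

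No nonnegative curvature below $c_a(t)$ can majorize $h$ on $[a,L)$, as one sees at or near $l=a$. We say that *the optimum parabolas are valid* if
$$h(l)\le q(l;t,c_a(t))\qquad\text{for all }a\in J\text{ and }l,t\in[a,L).$$

**Theorem 1.** *Fix a hardening law and $\sigma>0$. The following are equivalent.*

*(a) The optimum parabolas are valid for the SP model, for all $I_0$ and $y$.*

*(b) They are valid for the PG model, for all $I_0$ and $y$.*

*(c) They are valid for every SP sum and every $I_0$.*

*(d) On their respective domains,*
$$T'''\le0\qquad\text{and}\qquad g''+g'''\ge0.\tag{4}$$

For a spectrum the first inequality is automatic. What remains is a linear condition on the correction curve.

**Corollary 1.** *Condition (4) holds in each of these cases:*

1. *the spectrum is supported in some interval $[\mu_0,2\mu_0]$;*
2. *$f(l)=s_1l+s_2l^2$ with $s_1>0\ge s_2$ and $L=s_1/(2|s_2|)$;*
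3. *$g(s)=g_1s+g_2s^2+g_3s^3$ with $g_1>0$, $g_2\ge0$ and $0\le6g_3\le g_1$.*

*For a convex quadratic $f$ on $[0,\infty)$, with $s_1,s_2>0$, statement (a) holds if and only if $s_2\le s_1^2/6$.*

For scale, the attenuation of water varies by a factor of about $1.8$ between 40 and 150 keV. That of cortical bone varies by about $4.5$ [16].

### B. A Safeguard for Arbitrary Spectra

Let $\Lambda_*=\inf_{\lambda>0}\Lambda(\lambda)$. Define
$$c_D(t)=\frac{h'(t)^2}{2(h(t)-\Lambda_*)}\quad\text{if }h'(t)>0,\qquad c_D(t)=0\quad\text{otherwise}.$$
When $h'(t)>0$, this is the Gauss–Newton curvature of the deviance residual $\sqrt{2(h-\Lambda_*)}$.

**Theorem 2.** *Take any SP sum and any hardening law with $T'''\le0$, in particular any spectrum. Let $0\le a\le t<L$.*

*(a) The curvature $\tilde c_a(t)=\max\{c_a(t),c_D(t)\}$ gives a majorizer on $[a,L)$.*

*(b) If $t>a$ and $h(t)\le h(a)$, then $\tilde c_a(t)=c_a(t)$.*

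So at any $t>0$, the unmodified parabola is correct on every ray that the current image fits at least as well as the zero image does.

Sometimes the data alone guarantee this. The function $\Lambda$ is convex with $\Lambda(0)=0$. Hence $\Lambda(I_0)\ge0$ implies $h'(0)\le0$ and $h(t)\le h(0)$ for all $t$. For the SP model, this condition reads
$$Y\le I_0/\log(1+I_0/\sigma^2).$$
At the values $I_0=10^4$ and $\sigma^2=25$ used in [1], every ray with $Y\le1668$ is therefore safe for every spectrum and every iterate.

### C. Image Update, Sparse Coding and Clustering

The iteration is that of [1], with exact image updates. Start from $\mathbf x^0\in\mathcal X$ and repeat these steps.

1. Minimize $G(\mathbf x^n,\cdot,\cdot)$ to obtain $(\mathbf Z^n,\Gamma^n)$. This amounts to hard thresholding at $\gamma$ and choosing the best transform for each patch.
2. Replace each $h_i$ in $G(\cdot,\mathbf Z^n,\Gamma^n)$ by its tangent parabola at $[\mathbf{Ax}^n]_i$, with curvature $c_0$ or $\tilde c_0$. Call the result $\Phi_n$.
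3. Let $\mathbf x^{n+1}$ minimize $\Phi_n$ on $\mathcal X$.

As in [1], zero curvatures may be replaced by a fixed positive number.

### D. Computational Cost

The zeros $\xi_j$ are needed only in the proofs. Up to a constant, the PG cost is
$$\lambda-\Psi(\log\lambda+y/\sigma^2),\qquad\Psi(s)=\log E(e^s).$$
One function of one variable thus serves all rays with the same $\sigma$. The safeguard needs one precomputed number $\Lambda_*$ per ray. Neither change adds a projection or backprojection.

## IV. Convergence Analysis

**Theorem 3.** *Suppose each $f_i$ is real analytic near its domain. Suppose each ray uses a curvature shown to majorize by Theorem 1, Corollary 1 or Theorem 2. Then $G(\mathbf x^n,\mathbf Z^n,\Gamma^n)$ is nonincreasing and*
$$\sum_n\|\mathbf x^{n+1}-\mathbf x^n\|_2<\infty.$$
*In particular, $\mathbf x^n$ has a limit $\mathbf x^*$. Every accumulation point $(\mathbf Z^*,\Gamma^*)$ of the codes and classes satisfies*
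$$\mathbf 0\in\partial_{\mathbf x}G(\mathbf x^*,\mathbf Z^*,\Gamma^*),\qquad(\mathbf Z^*,\Gamma^*)\in\arg\min G(\mathbf x^*,\cdot,\cdot).\tag{5}$$

Analyticity holds for all spectra and all laws in Corollary 1. Thus, for both the SP and PG models, the unmodified iteration converges for all data when the spectrum spans at most one octave in attenuation. The safeguarded iteration converges for every spectrum.

## V. Sharpness Results

### A. The Factor of Two

An algorithm may converge even when its surrogate fails to majorize. The next result shows that convergence itself can fail beyond one octave.

**Theorem 4.** *Let $\rho>2$ and $\sigma>0$, and take the two-line spectrum*
$$T(l)=\tfrac14e^{-l}+\tfrac34e^{-\rho l}.\tag{6}$$
*For each of the SP and PG models, there is an instance of (P0) on which the iteration with curvature $c_0$ has a cycle of period two. Both points of the cycle are interior to $\mathcal X$, and neither is stationary.*

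The instance has a very poorly fitted ray, as Theorem 2 leads one to expect, and it uses a large $I_0$. Majorization also fails at the dose of [1]. For the SP model with $\rho=10$, $I_0=Y=10^4$ and $\sigma^2=25$, direct evaluation gives $Q_0(1)\approx-1.14\times10^4$ and $h''(1)\approx403$. The surrogate is then a tangent line at a point of strict convexity.

### B. The Fit Condition

The condition in Theorem 2(b) cannot be relaxed wherever $\phi''>0$.

**Proposition 1.** *Let $s,t>0$, with $\phi(s)>\phi(0)$ and $\phi''(s)>0$. Some two-line spectrum with $f(t)=s$ has $c_0(t)=0<h''(t)$.*

### C. The Noise Law

Now let the reading be $\varepsilon N+\zeta$. Here $\varepsilon>0$ is a gain, $N$ is Poisson with mean $I_0e^{-l}$, and $\zeta$ is independent noise. Let $h$ be the exact negative log-likelihood.

**Theorem 5.** *Suppose $\zeta$ has a positive even density $\varrho\in C^3(\mathbb R)$ whose derivatives of orders zero to three are bounded. Then $q(\cdot\,;t,c_0(t))$ majorizes $h$ on $[0,\infty)$ for all $\varepsilon,I_0,y,t$ if and only if $\varrho$ is Gaussian.*

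In particular, log-concavity of the noise is not enough, even without beam hardening.

## VI. Conclusions

The optimum curvature applies to the exact PG likelihood and to precisely those hardening laws that satisfy (4). One octave in attenuation is the sharp range on which convergence is guaranteed for all data, and a scalar safeguard removes the restriction. Our analysis assumes one line integral per ray and exact image updates, and makes no claim about image quality. Several materials, which call for matrix curvatures, and compound-Poisson detectors are left for future work.

## References

[1] S. Ye, S. Ravishankar, Y. Long, and J. A. Fessler, "SPULTRA: Low-dose CT image reconstruction with joint statistical and learned image models," arXiv:1808.08791.

[2] H. Erdoğan and J. A. Fessler, "Monotonic algorithms for transmission tomography," *IEEE Trans. Med. Imag.*, vol. 18, no. 9, 1999.

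[3] J. de Leeuw and K. Lange, "Sharp quadratic majorization in one dimension," *Comput. Statist. Data Anal.*, vol. 53, 2009.

[4] I. A. Elbakri and J. A. Fessler, "Statistical image reconstruction for polyenergetic X-ray computed tomography," *IEEE Trans. Med. Imag.*, vol. 21, no. 2, 2002.

[5] Y. Long and J. A. Fessler, "Multi-material decomposition using statistical image reconstruction for spectral CT," *IEEE Trans. Med. Imag.*, vol. 33, no. 8, 2014.

[6] D. L. Snyder, A. M. Hammoud, and R. L. White, "Image recovery from data acquired with a charge-coupled-device camera," *J. Opt. Soc. Amer. A*, vol. 10, 1993.

[7] Q. Ding, Y. Long, X. Zhang, and J. A. Fessler, "Statistical image reconstruction using mixed Poisson-Gaussian noise model for X-ray CT," arXiv:1801.09533.

[8] T. Modrzyk, A. Etxebeste, É. Bretin, and V. Maxim, "A convergent plug-and-play majorization-minimization algorithm for Poisson inverse problems," arXiv:2603.24156.

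[9] E. Chouzenoux, A. Jezierska, J.-C. Pesquet, and H. Talbot, "A convex approach for image restoration with exact Poisson–Gaussian likelihood," *SIAM J. Imaging Sci.*, vol. 8, 2015.

[10] M. Adly, A. Chazottes, É. Chouzenoux, J.-C. Pesquet, and F. Sureau, "Variable Bregman majorization-minimization algorithms for nonconvex nonsmooth optimization, with application to Poisson imaging," arXiv:2604.12829.

[11] G. R. Morris, A. Feldstein, and E. W. Bowen, "The Phragmén–Lindelöf principle and a class of functional differential equations," in *Ordinary Differential Equations*, Academic Press, 1972.

[12] A. Iserles, "On the generalized pantograph functional-differential equation," *European J. Appl. Math.*, vol. 4, 1993.

[13] L. Wang and C. Zhang, "Zeros of the deformed exponential function," arXiv:1709.04357.

[14] J. Bolte, A. Daniilidis, and A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM J. Optim.*, vol. 17, 2007.

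[15] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, vol. 137, 2013.

[16] J. H. Hubbell and S. M. Seltzer, *Tables of X-Ray Mass Attenuation Coefficients and Mass Energy-Absorption Coefficients*, NISTIR 5632, 1995.

---

# Supplementary Materials

## VII. Proofs

### A. Preliminaries

**1) Tangent parabolas.** Part (a) of the first lemma abstracts the geometric idea of [2].

**Lemma 1.** *Let $h\in C^3(J)$.*

*(a) Let $c\ge c_a(t)$. If $\{l\in[a,L):h''(l)>c\}$ has the form $[a,d)$, possibly empty, then $q(\cdot\,;t,c)\ge h$ on $[a,L)$.*

*(b) If $h''(a)>0$ and $h'''(a)>0$, then $q(\cdot\,;a,c_a(a))$ does not majorize $h$ on $[a,L)$.*

*(c) The optimum parabolas are valid if and only if $h'''\le0$ wherever $h''>0$.*

*Proof.* By Taylor's formula,
$$Q_a(t)=2\int_0^1\theta\,h''(a+\theta(t-a))\,d\theta,\tag{7}$$
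which is an average of $h''$ over $[a,t]$. In (a), this forces $d\le t$.

Put $e=q-h$. Then $e(t)=e'(t)=0$, and $e(a)=\frac12(c-Q_a(t))(t-a)^2\ge0$. On $[d,L)$ the function $e$ is convex, hence nonnegative. On $[a,d]$ it is concave with nonnegative end values. This proves (a).

Part (b) follows from the third-order expansion at $a$, and it gives necessity in (c).

For sufficiency in (c), note that $[h'']_+^2$ has derivative $2[h'']_+h'''\le0$. So $[h'']_+$ is nonincreasing. Since $c_a(t)\ge0$, part (a) applies. ∎

**2) Derivatives of an SP sum.** The series (1) converges locally uniformly on $\operatorname{Re}\lambda>0$. It is therefore analytic and can be differentiated term by term. Set
$$p_j=\frac{\lambda}{\lambda+r_j},\qquad m_k=\sum_jY_jp_j^k,\qquad u=\lambda-m_1.$$
Then $m_2\ge m_3\ge0$. With $\lambda=I_0e^{-s}$ we have $dm_k/ds=-k(m_k-m_{k+1})$, and so
$$\phi'=-u,\qquad\phi''=u+m_2,\qquad-\phi'''=\phi''+2(m_2-m_3).\tag{8}$$

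For any $f\in C^3$ with $f'>0$, put
$$v=-f''/f'^2,\qquad w=f'''/f'^3,\qquad b_2=1+v,\qquad b_3=1+3v+w.$$
The chain rule gives
$$\frac{h''}{f'^2}=b_2u+m_2,\qquad-\frac{h'''}{f'^3}=b_3u+3b_2m_2-2m_3.\tag{9}$$

Also $T'''=-b_3f'^3T$, $g''\circ f=v/f'$, and $g'''\circ f=(3v^2-w)/f'$. Thus (4) says that $b_3\ge0$ and $w\le v+3v^2$. Equivalently,
$$0\le b_3\le b_2(3b_2-2).\tag{10}$$
For a hardening law, $b_2\ge1$.

**3) The high-dose limit.**

**Lemma 2.** *Fix $\nu,\sigma>0$ and let $y=\lceil\nu I_0\rceil$. In both the SP and PG models, up to additive constants,*
$$h/I_0\longrightarrow H_\nu:=T+\nu f$$
*in $C^3$ on compact subsets of $J$ as $I_0\to\infty$.*

*Proof.* For the SP model, this follows from
$$\frac{h'}{I_0}=T'\Big(1-\frac{y+\sigma^2}{I_0T+\sigma^2}\Big).$$
For the PG model, write
$$\sum_{k\ge0}\frac{\lambda^k}{k!}e^{-(k-y)^2/2\sigma^2}=\frac{\lambda^y}{y!}\,\Theta_y\!\Big(\log\frac\lambda y\Big),\qquad\Theta_y(s)=\sum_{j\ge-y}\frac{y^jy!}{(y+j)!}\,e^{js-j^2/2\sigma^2}.$$
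The factors $y^jy!/(y+j)!$ lie in $(0,1]$, because $y^k/k!$ is largest at $k=y$. The term $j=0$ gives $\Theta_y\ge1$. Hence each derivative of $\log\Theta_y$ is bounded on compact sets, uniformly in $y$.

Since $\log(\lambda/y)=\log(I_0/y)-f$, we obtain $h=I_0T+yf+\text{const}+O(1)$ locally in $C^3$. ∎

### B. Proof of Theorem 1 – Part 1: Sufficiency

Rearranging (9) gives
$$-\frac{h'''}{f'^3}=\frac{b_3}{b_2}\cdot\frac{h''}{f'^2}+\Big(3b_2-2-\frac{b_3}{b_2}\Big)m_2+2(m_2-m_3).\tag{11}$$
Under (10), all three terms on the right are nonnegative wherever $h''>0$. By Lemma 1(c), (d) implies (c). Both models are SP sums, so (c) implies (a) and (b).

### C. Proof of Theorem 1 – Part 2: Necessity

Direct differentiation gives
$$\frac{H_\nu''}{f'^2}=b_2T-v\nu,\qquad-\frac{H_\nu'''}{f'^3}=\frac{b_3}{b_2}(b_2T-v\nu)+\Big(3b_2-2-\frac{b_3}{b_2}\Big)\nu.$$
Suppose (10) fails at a point $a$. Evaluating everything at $a$, choose $\nu>0$ as follows.

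- If $b_3<0$, take $\nu$ small.
- If $b_3>b_2(3b_2-2)$ and $v>0$, take $\nu$ slightly below $b_2T/v$.
- If $b_3>b_2(3b_2-2)$ and $v=0$, take $\nu$ large.

In each case $H_\nu''(a)>0$ and $H_\nu'''(a)>0$. By Lemma 2, the same inequalities hold for $h$ in both models once $I_0$ is large. By Lemma 1(b), both (a) and (b) fail. ∎

### D. Proof of Corollary 1

*Case 1.* Let $\kappa_1,\kappa_2,\kappa_3$ be the mean, variance and third central moment of the hardened spectrum $e^{-\mu l}dS(\mu)/T(l)$. Then $f'=\kappa_1$, $f''=-\kappa_2$ and $f'''=\kappa_3$. On the support, $\mu-\kappa_1\le\mu_0\le\kappa_1$. Hence $\kappa_3\le\kappa_1\kappa_2$, which says $w\le v$.

*Case 2.* Here $w=0$ and $v\ge0$, so (10) holds.

*Case 3.* Clearly $g''+g'''\ge0$. Also $g'''\le g'$, so
$$b_3=1+3v+3v^2-(g'''/g')\circ f\ge0.$$

*The convex quadratic.* If $0<s_2\le s_1^2/6$, then $v\in[-\frac13,0)$ and $w=0$. So $b_2\in[\frac23,1)$ and $b_3=3b_2-2\in[0,1)$. For the SP model $m_k=Yp^k$, and (9) becomes
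$$-h'''/f'^3=b_3(u+m_2)+2m_2(1-p).$$
We always have $u>-m_2/p$. Where $h''>0$ we also have $u>-m_2/b_2$. At such a point, with $\eta=\max\{p,b_2\}\ge\frac23$,
$$u+m_2\ge-m_2\frac{1-\eta}{\eta}\ge-\tfrac32m_2(1-p).$$
Thus $h'''\le0$ there, and Lemma 1(c) applies.

If $s_2>s_1^2/6$, then $v(0)<-\frac13$ and $v(l)\to0$. So $v\in(-1,-\frac13)$ at some point. With $Y=0$, both $h''$ and $h'''$ are positive there. ∎

### E. Proof of Theorem 2 – Part 1: The Safeguard

The ratio $u/\lambda=1-\sum_jY_j/(\lambda+r_j)$ tends to $1$ as $\lambda\to\infty$. It is strictly increasing in $\lambda$ unless all $Y_j$ vanish. So there is $s_*\in(-\infty,\infty]$ with $\phi'<0$ for $s<s_*$ and $\phi'>0$ for $s>s_*$.

Consequently $J_-=\{h'\le0\}$ is an initial interval of $J$, and $J_+=\{h'\ge0\}$ is a final interval. If both are nonempty, they share exactly one point $l_*$. We claim that
$$h''(l')\le h''(l)\qquad\text{whenever }l\in J_-\text{ and }l'\ge l.\tag{12}$$
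On $J_-$ we have $u\ge0$. Since $b_3\ge0$ and $b_2\ge1$, (9) gives $h'''\le0$ there. On $J_+$, (9) gives $h''\le f'^2m_2$. This bound is nonincreasing in $l$ and equals $h''$ at $l_*$. Together these facts prove (12).

Let $c=\tilde c_a(t)$ and $e=q(\cdot\,;t,c)-h$.

*Case $h'(t)\le0$.* By (7) and (12), $c\ge h''(t)$. By (12), the set where $h''>c$ is an initial part of $[a,t]$. Lemma 1(a) applies.

*Case $h'(t)>0$.* Now $s_*$ is finite and $\phi(s_*)=\Lambda_*$. We first show that the increasing function $\psi=\sqrt{2(\phi-\Lambda_*)}$ is concave on $[s_*,\infty)$. For $s>s_*$,
$$\psi^3\psi''=2(\phi-\Lambda_*)\phi''-\phi'^2.$$
This is nonpositive if $\phi''(s)\le0$. By (8), $[\phi'']_+$ is nonincreasing on $\mathbb R$. So if $\phi''(s)>0$, then $\phi''\ge\phi''(s)$ on $[s_*,s]$, and
$$\phi'(s)^2=2\int_{s_*}^s\phi'\phi''\ge2\phi''(s)\big(\phi(s)-\Lambda_*\big).$$
Thus $\psi$ is concave.

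Because $f$ is concave, $D=\psi\circ f$ is concave on $J_+$. Let $\bar D$ be its tangent line at $t$, so that $0\le D\le\bar D$ on $J_+$. Since $D'(t)^2=c_D(t)$,
$$h=\Lambda_*+\tfrac12D^2\le\Lambda_*+\tfrac12\bar D^2=q(\cdot\,;t,c_D(t))\qquad\text{on }J_+.\tag{13}$$
Hence $e\ge0$ on $J_+$, which finishes the proof if $a\in J_+$.

Otherwise $a<l_*<t$. If $c\le h''(l_*)$, then by (12) $e$ is concave on $[a,l_*]$, and its end values are nonnegative. If $c>h''(l_*)$, then by (12) Lemma 1(a) applies. This proves (a).

### F. Proof of Theorem 2 – Part 2: When the Safeguard Is Inactive

We may assume $h'(t)>0$. Since $h$ is strictly increasing on $J_+$, the hypotheses force $a<l_*<t$. By (3) and the last identity in (13), $c_D(t)\le Q_a(t)$ is equivalent to
$$\tfrac12\bar D(a)^2\le h(a)-\Lambda_*.$$
If $\bar D(a)\ge0$, this follows from $\bar D(a)\le D(t)$ and $h(t)\le h(a)$.

If $\bar D(a)<0$, then $\bar D(l_*)\ge0$ gives $|\bar D(a)|\le D'(t)(l_*-a)$. By concavity, $D'(t)^2\le D'(l_*+)^2=h''(l_*)$. Taylor's formula at $l_*$ and (12) now give
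$$\tfrac12\bar D(a)^2\le\tfrac12h''(l_*)(l_*-a)^2\le h(a)-\Lambda_*.\qquad∎$$

### G. Proof of Theorem 3

A *pattern* $\pi$ specifies a class $\Gamma_j$ and a support $U_j$ for each patch. There are finitely many patterns. On $\mathcal X$ define
$$G_\pi(\mathbf x)=\sum_ih_i([\mathbf{Ax}]_i)+\beta\sum_j\tau_j\big(\|(\boldsymbol\Omega_{\Gamma_j}\mathbf P_j\mathbf x)_{U_j^c}\|_2^2+\gamma^2|U_j|\big),$$
and set $G_\pi=+\infty$ elsewhere. Then $\bar G:=\min_{\mathbf Z,\Gamma}G$ equals $\min_\pi G_\pi$ and is continuous on $\mathcal X$. The pattern $\pi_n$ of $(\mathbf Z^n,\Gamma^n)$ attains this minimum at $\mathbf x^n$.

*Descent.* The regularizer in $\Phi_n$ equals that in $G_{\pi_n}$ plus
$$\beta\sum_j\tau_j\|(\boldsymbol\Omega_{\Gamma_j^n}\mathbf P_j(\mathbf x-\mathbf x^n))_{U_j^n}\|_2^2.$$
So $\Phi_n\ge G_{\pi_n}$ on $\mathcal X$, with equal values and gradients at $\mathbf x^n$.

The curvatures are uniformly bounded. For $c_0$ this follows from (7). Where $c_D>0$, concavity of $\psi$ and $f$ gives $c_D\le\phi''(s_*)f'(0)^2$. The assumptions on the regularizer then give $2\kappa\mathbf I\preceq\nabla^2\Phi_n\preceq C\mathbf I$, with $\kappa>0$ and $C$ independent of $n$. Below, $C$ may change from line to line.

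With $\delta_n=\|\mathbf x^{n+1}-\mathbf x^n\|_2$, we obtain
$$\bar G(\mathbf x^{n+1})\le G_{\pi_n}(\mathbf x^{n+1})\le\Phi_n(\mathbf x^{n+1})\le\bar G(\mathbf x^n)-\kappa\delta_n^2.$$
Hence $\bar G(\mathbf x^n)$ decreases to a limit $G^*$. The numbers $\Delta_n=G_{\pi_{n-1}}(\mathbf x^n)-G^*$ decrease to zero, and
$$\Delta_n-\Delta_{n+1}\ge\kappa\delta_n^2.\tag{14}$$

By optimality, $-\nabla\Phi_n(\mathbf x^{n+1})$ lies in the normal cone of $\mathcal X$. The gradients of $\Phi_n$ and $G_{\pi_n}$ are uniformly Lipschitz and agree at $\mathbf x^n$. Therefore
$$\operatorname{dist}\big(\mathbf 0,\partial G_{\pi_n}(\mathbf x^{n+1})\big)\le C\delta_n.\tag{15}$$

*Finite length.* We use [14, Theorem 3.1]. If $F$ is subanalytic, has closed domain and is continuous on it, then near each critical point $\bar{\mathbf x}$ there are $\theta\in(0,1)$ and $C$ with
$$|F(\mathbf x)-F(\bar{\mathbf x})|^\theta\le C\operatorname{dist}(\mathbf 0,\partial F(\mathbf x)).$$
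Near a noncritical point this inequality is immediate.

Each $G_\pi$ is an analytic function restricted to a compact polytope, so the result applies. Cover the finitely many compact sets $\{G_\pi=G^*\}$ by finitely many such neighborhoods, and take the largest exponent. With (15), this gives $\Delta_n^\theta\le C\delta_{n-1}$ for large $n$.

If some $\Delta_n=0$, the images are constant from then on by (14). Otherwise, concavity of $s\mapsto s^{1-\theta}$ and (14) give
$$\delta_n^2\le C\delta_{n-1}\big(\Delta_n^{1-\theta}-\Delta_{n+1}^{1-\theta}\big).$$
Thus $2\delta_n\le\delta_{n-1}+C(\Delta_n^{1-\theta}-\Delta_{n+1}^{1-\theta})$. Summing proves $\sum_n\delta_n<\infty$.

*The limit.* Take a subsequence along which $(\mathbf Z^n,\Gamma^n)\to(\mathbf Z^*,\Gamma^*)$ and $\pi_n=\pi$ is constant. Continuity gives $G_\pi(\mathbf x^*)=\bar G(\mathbf x^*)$, and (15) gives $\mathbf 0\in\partial G_\pi(\mathbf x^*)$.

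The code $\mathbf z_j^*$ equals $\boldsymbol\Omega_{\Gamma_j^*}\mathbf P_j\mathbf x^*$ on $U_j$, where its entries have magnitude at least $\gamma$. It vanishes elsewhere. So $G(\cdot,\mathbf Z^*,\Gamma^*)$ and $G_\pi$ have the same value and subdifferential at $\mathbf x^*$. This proves (5). ∎

### H. Proof of Theorem 4

*A point of strict convexity with zero curvature.* For the spectrum (6),
$$f(l)=l+\log4-\log\big(1+3e^{-(\rho-1)l}\big).$$
The function $H_1=T+f$ therefore satisfies
$$H_1''(t)\ge\tfrac14e^{-t}-3(\rho-1)^2e^{-(\rho-1)t}.$$
Since $\rho>2$, this is positive for large $t$. On the other hand,
$$H_1(0)-H_1(t)+tH_1'(t)\longrightarrow1-\log4<0.$$
Fix a large $t$ and a small $d>0$. On $B=[t-d,t+d]$ we then have $H_1''>0$, while the quantity $Q_0$ for $H_1$ is negative.

*The instance.* Take one voxel and one patch, with $K=1$ and $\boldsymbol\Omega_1=\mathbf P_1=\tau_1=1$. Let $0<\gamma<t-d$, and let $\mathcal X=[0,x_{\max}]$ with $x_{\max}>t+d$. Use the following rays:

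- one ray of length $1$ with reading $\lceil I_0\rceil$;
- $M$ rays of length $\alpha/M$ with reading $\lceil I_0/2\rceil$, where $\alpha=2H_1'(t)/f'(0)$.

Here $\alpha>0$ because $H_1'=f'(1-T)$.

Let $F(x)$ be the total data term divided by $I_0$. Let $W(x)$ be the second derivative of its surrogate formed at $x$, also divided by $I_0$. For $x\in B$ the sparse code equals $x$. So the update is
$$x\longmapsto x-\frac{F'(x)}{W(x)+b},\qquad b=2\beta/I_0,\tag{16}$$
whenever the result lies in $\mathcal X$.

Let $I_0\to\infty$ and then $M\to\infty$. By Lemma 2, the short rays contribute the constant $\alpha H_{1/2}'(0)=-H_1'(t)$ to the limit of $F'$. They contribute $O(1/M)$ to $F''$ and $W$. The long ray has $c_0=0$ on $B$, and a fixed positive replacement for zero curvature adds only $O(1/I_0)$ to $W$. Hence, uniformly on $B$,
$$F'\to H_1'-H_1'(t),\qquad F''\to H_1''>0,\qquad W\to0.\tag{17}$$
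For large parameters $W$ is continuous on $B$, because $H_{1/2}''(0)>0$ keeps the curvatures of the short rays positive.

*The cycle.* Consider the equation
$$F'(x+d)+F'(x)=d\,\big(W(x+d)-W(x)\big).$$
In the limit (17), its left side is negative at $x=t-d$ and positive at $x=t$, and its right side vanishes. So for suitably large $M$ and $I_0$ it has a solution $x\in(t-d,t)$. Define $\beta$ by
$$b=\frac{F'(x+d)-F'(x)}{2d}-\frac{W(x+d)+W(x)}2,$$
which is positive by (17). The last two equations give
$$F'(x)=-d\,\big(W(x)+b\big),\qquad F'(x+d)=d\,\big(W(x+d)+b\big).$$
Thus (16) exchanges $x$ and $x+d$, and $F'$ is nonzero at both. ∎

### I. Proof of Proposition 1

For $0<\mu_1<s/t<\mu_2$, choose $\omega\in(0,1)$ so that
$$T(l)=\omega e^{-\mu_1l}+(1-\omega)e^{-\mu_2l}$$
satisfies $T(t)=e^{-s}$. As $\mu_2\to\infty$, we have $f'(t)\to\mu_1$ and $f''(t)\to0$. Therefore
$$h''(t)\to\mu_1^2\phi''(s)>0,\qquad\tfrac12t^2Q_0(t)\to\phi(0)-\phi(s)+t\mu_1\phi'(s).$$
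The second limit is negative for small $\mu_1$. ∎

### J. Proof of Theorem 5

If $\varrho$ is Gaussian, dividing the reading by $\varepsilon$ gives the PG model. Theorem 1 then applies with $f(l)=l$.

For the converse, write $\varrho=e^{-V}$. For bounded $F$ and Poisson $N$ with mean $\lambda$,
$$\frac d{d\lambda}\mathbb E F(N)=\mathbb E[F(N+1)-F(N)].$$
Put $\lambda=x/\varepsilon$ with $x>0$. For $0\le k\le3$, iterating this identity gives
$$\frac{d^k}{dx^k}\,\mathbb E\,\varrho(y-\varepsilon N)=(-1)^k\,\mathbb E\,\varrho^{(k)}\big(y-\varepsilon N-\varepsilon(U_1+\dots+U_k)\big),$$
where the $U_i$ are independent and uniform on $[0,1]$. As $\varepsilon\to0$, we have $\varepsilon N\to x$ in probability. So the right side tends to $(-1)^k\varrho^{(k)}(y-x)$.

Now fix $z\in\mathbb R$, and take $I_0=x/\varepsilon$ and $y=z+x$. The first three derivatives of $h$ at $0$ converge to those of $l\mapsto V(z+x-xe^{-l})$. In particular,
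$$h''(0)\to x^2V''(z)-xV'(z),\qquad h'''(0)\to x^3V'''(z)-3x^2V''(z)+xV'(z).$$
If $V''(z)>0$ and $V'''(z)>0$, both limits are positive for large $x$. By Lemma 1(b), majorization would then fail for small $\varepsilon$.

Hence $V'''\le0$ wherever $V''>0$, so $[V'']_+$ is nonincreasing on $\mathbb R$. It is also even, and therefore constant. If the constant were zero, $V$ would be even and concave. That would give $\varrho\ge\varrho(0)>0$ everywhere, which is impossible for a density. So $V''$ is a positive constant, and $\varrho$ is Gaussian. ∎
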